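\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofsketch}{\noindent\textbf{Proof sketch.}\ }{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\iid}{\mathrm{iid}}

\title{Tail Competition Governs Best-of-N Sampling\\ with Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-N sampling returns the highest-scoring of $n$ responses. For independent responses whose rewards have extreme value limits, Yano, Ishibashi and Oyamada showed that its limiting accuracy falls into a correct-dominant, an incorrect-dominant or a critical phase. We remove both assumptions. The reward distributions may be any continuous ones, and the responses may form any stationary Markov chain with a spectral gap, reversible or not. The two dominant phases persist, and among Harris ergodic chains a spectral gap is necessary and sufficient for this. In the critical phase, the reward distributions no longer determine the limit. We find, in closed form, the exact interval of limits that a given gap allows. It reduces to the independent value for chains that leave rare sets immediately, and it can be all of $[0,1]$. We also prove a finite-sample scaling law for the true error probability, with the optimal constant for the cost of dependence. In the opposite direction, arbitrarily weak dependence can turn polynomial convergence into exponential convergence.
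\end{abstract}

\section{Introduction}

Large language models (LLMs) solve more problems when they are given more computation at inference time. This computation can be spent on independent attempts \citep{cobbe,brown}, on revising an earlier attempt \citep{madaan}, or on running a Markov chain over responses \citep{faria,karan}.

Best-of-N (BoN) sampling turns any such list of candidates into an answer by keeping the one that a reward model scores highest. With an imperfect reward model, a longer list can make the answer worse \citep{gao}. For verifiable problems, \citet[Theorem~1]{yano} explain this by a competition between the reward tails of correct and incorrect responses. The accuracy tends to $1$ if the correct tail dominates, to $0$ if the incorrect tail dominates, and to a constant in a critical phase. \citet{dorner} express the limit through the slope of the ROC curve at the origin. Both results require independent responses. When each candidate is built from its predecessor, high scores arrive in clusters, and only the best member of a cluster matters. A correct response can then mask an incorrect neighbor, or be masked by it.

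We determine how much this masking can change the outcome. The reward model enters through the \emph{tail share} $s$, the limiting fraction of correct responses among those with the highest scores. The chain enters through its spectral gap $\gamma$ and its \emph{tail gap} $\kappa\in[\gamma,1]$, which measures how quickly it leaves rare sets. Independent sampling has $\gamma=\kappa=1$. We show that whenever $\gamma>0$, every limit point of the accuracy lies in
\[
\bigl[\,1-\Psi_\kappa(1-s),\ \Psi_\kappa(s)\,\bigr],
\]
where
\begin{equation}\label{eq:psi}
\Psi_\kappa(s):=\min\Bigl\{1,\frac{s}{D_\kappa(s)}\Bigr\},
\qquad
D_\kappa(s):=
\begin{cases}
\kappa, & 0\le s\le \tfrac12,\\[2pt]
1-2(1-\kappa)\sqrt{s(1-s)}, & \tfrac12\le s\le 1.
\end{cases}
\end{equation}
For $\kappa=1$ the interval is the single point $s$, and this case already contains the theorem of \citet{yano}.

Our contributions are the following.
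\begin{itemize}
\item We extend the three-phase classification to dependent responses and to all continuous reward distributions (Theorem~\ref{thm:main}).
\item We show that the extension is sharp. Every point of the interval is attained, for every reward model that has a tail share (Theorem~\ref{thm:sharp}). The dominant phases fail for every Harris ergodic chain without a gap (Theorem~\ref{thm:necessary}).
\item We prove a finite-$n$ scaling law. An error of order $n^{1-\rho}$ grows asymptotically by a factor of at most $\kappa^{-\rho}$, and this factor is optimal. Dependence can also make the error exponentially small (Theorems~\ref{thm:scaling} and~\ref{thm:rates}).
\item We give a condition for almost sure convergence, which covers data-dependent budgets (Theorem~\ref{thm:as}).
\end{itemize}

\section{Best-of-N Sampling with Dependent Responses}

\subsection{Setting}\label{sec:setting}
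We fix a problem and omit it from the notation. A response has law $\pi$ on a standard Borel space. It is correct if it lies in a measurable set $Y^\star$, and $p:=\pi(Y^\star)\in(0,1)$. A reward model gives it a real score $r(y)$. As in \citet{yano}, the distribution functions $F_c$ and $F_w$ of the scores of correct and incorrect responses are continuous. In particular, $\pi$ has no atoms.

A \emph{sampler} is a Markov kernel $P$ with $\pi P=\pi$. It generates $y_1\sim\pi$ and $y_{i+1}\sim P(y_i,\cdot)$, so each response still has law $\pi$. BoN returns a maximizer of $r$ among $y_1,\dots,y_n$, with ties broken by any rule. Let $S_n$ be the probability that the returned response is correct. We write $S_n^{\iid}$ for its value when $P(y,\cdot)=\pi$.

\subsection{Decomposition into Reward Model and Sampler}

\paragraph{The reward model.}
Put $F:=pF_c+(1-p)F_w$. The \emph{rank} $U(y):=1-F(r(y))$ is uniform on $[0,1]$ under $\pi$, and BoN returns a response of minimal rank. Define
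\[
T_u:=\{U\le u\},\qquad c(u):=\pi(T_u\cap Y^\star),\qquad w(u):=\pi(T_u\setminus Y^\star)=u-c(u).
\]
Let $\underline s$ and $\overline s$ be the lower and upper limits of $c(u)/u$ as $u\downarrow0$. When they agree, their common value is the \emph{tail share} $s$. Equivalently, $s$ is the limit of $p(1-F_c(t))/(1-F(t))$ at the upper endpoint of $F$.

\citet{yano} work with $A_n(k)$, the probability that the best of $k$ independent correct scores exceeds the best of $n-k$ independent incorrect ones. In every case of their Theorem~1, $A_n(\lfloor np\rfloor)$ converges. The following consequence of Karamata's Tauberian theorem shows that our hypotheses on the rewards include theirs.

\begin{lemma}[Reduction to the tail share]\label{lem:share}
If $A_n(\lfloor np\rfloor)\to\ell$, then the tail share exists and equals $\ell$.
\end{lemma}
The proof is in Appendix~\ref{app:share}.

\paragraph{The sampler.}
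Inner products and norms are those of $L^2(\pi)$. The Dirichlet form of $P$ is
\begin{equation}\label{eq:form}
\cE(f):=\langle f,(I-P)f\rangle=\tfrac12\,\E\bigl[(f(y_1)-f(y_2))^2\bigr].
\end{equation}
The \emph{spectral gap} $\gamma$ and the \emph{tail gap} $\kappa$ are defined by
\[
\gamma:=\inf_{\Var f>0}\frac{\cE(f)}{\Var f},\qquad
\kappa(\delta):=\inf_{0<\pi(f\ne0)\le\delta}\frac{\cE(f)}{\|f\|^2},\qquad
\kappa:=\lim_{\delta\downarrow0}\kappa(\delta).
\]
Thus $\gamma$ is the Poincar\'e constant, and $\kappa(\delta)$ is a version of the spectral profile \citep{goel}. We assume neither reversibility nor aperiodicity. Since $\Var f\ge\pi(f=0)\|f\|^2$ by Cauchy--Schwarz, and $\cE(\one_B)\le\pi(B)$, we have
\[
0\le\gamma\le\kappa\le1 .
\]

\paragraph{Example: revision with restarts.}
Suppose that each step draws a fresh response with probability $\varepsilon$ and otherwise applies any revision that preserves $\pi$. Then $\gamma\ge\varepsilon$. One instance is to choose a token position uniformly among a fixed number of positions and regenerate the response from there.

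\paragraph{Example: smoothing samplers.}
Suppose that $\|Pf\|_{L^q(\pi)}\le M\|f\|$ for some $q>2$, as is the case when $P$ has a bounded density with respect to $\pi$. H\"older's inequality gives $\kappa(\delta)\ge1-M\delta^{1/2-1/q}$. Hence $\kappa=1$, however small $\gamma$ is.

\section{Tail-Competition}

In this section we first bound how strongly high scores can cluster. We then classify the limiting accuracy and show that the classification cannot be improved.

\subsection{Clusters of High Scores}
The first estimate says that clustering delays high scores by at most a constant factor. For reversible chains, its first part is the familiar hitting bound for expander walks \citep{aks}.

\begin{lemma}[Waiting for a high score]\label{lem:wait}
For all $m\ge0$ and $u\in[0,1]$,
\[
\Pr(y_1,\dots,y_m\notin T_u)\le e^{-\gamma um}.
\]
If $\gamma>0$ and $0<\kappa'<\kappa$, there is $u_0>0$ such that, for $u\le u_0$, the bound holds with $\kappa'$ in place of $\gamma$.
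\end{lemma}

The second estimate is the main new tool. It limits the extent to which visits to one rare set can be accompanied by visits to another.

\begin{lemma}[Masking inequality]\label{lem:mask}
Let $C$ and $W$ be disjoint sets, let $a:=\pi(C\cup W)$, and let $b$ be an integer with $0<ab\le1$. Put $\eta:=(ab)^{1/4}$. For every $t\in(0,1]$,
\[
\frac1b\Pr(y_1,\dots,y_b\text{ visit $W$ but not $C$})
\ \ge\ \pi(W)-\bigl(1-\kappa(\eta)\bigr)\Bigl(t\,\pi(C)+\frac{\pi(W)}{t}\Bigr)-\frac{3\eta a}{t}.
\]
\end{lemma}

The two branches of \eqref{eq:psi} correspond to $t=1$ and $t=\sqrt{\pi(W)/\pi(C)}$. The lemmas are proved in Appendices~\ref{app:wait} and~\ref{app:mask}.

\subsection{Classification of BoN Behaviors}

\begin{theorem}[Limiting accuracy with dependent responses]\label{thm:main}
For every sampler with $\gamma>0$ and all continuous $F_c,F_w$,
\begin{equation}\label{eq:main}
1-\Psi_\kappa(1-\underline s)\ \le\ \liminf_{n\to\infty}S_n\ \le\ \limsup_{n\to\infty}S_n\ \le\ \Psi_\kappa(\overline s).
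\end{equation}
When the tail share exists, this gives three regimes.

\textbf{(i) Correct-dominant phase.} If $s=1$, then $S_n\to1$.

\textbf{(ii) Incorrect-dominant phase.} If $s=0$, then $S_n\to0$.

\textbf{(iii) Critical phase.} If $0<s<1$, all limit points of $S_n$ lie in $[1-\Psi_\kappa(1-s),\Psi_\kappa(s)]$. In particular, $S_n\to s$ if $\kappa=1$.

\noindent The same conclusions hold if the law of $y_1$ is only absolutely continuous with respect to $\pi$.
\end{theorem}

Since $\Psi_\kappa$ is nonincreasing in $\kappa$, any positive lower bound on $\gamma$ may be used in place of $\kappa$. The next theorem shows that nothing more can be deduced from such a bound, even if $p$, $F_c$ and $F_w$ are known exactly.

\begin{theorem}[Every allowed limit occurs]\label{thm:sharp}
Fix any $\pi$, $r$ and $Y^\star$ with tail share $s$, and let $\gamma_0\in(0,1]$. For every
\[
\ell\in\bigl[1-\Psi_{\gamma_0}(1-s),\ \Psi_{\gamma_0}(s)\bigr]
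\]
there is a sampler with $\kappa\ge\gamma\ge\gamma_0$ and $S_n\to\ell$.
\end{theorem}

The hypothesis $\gamma>0$ is also the right one. We call $P$ \emph{Harris ergodic} if $P^m(y,\cdot)\to\pi$ in total variation for every $y$.

\begin{theorem}[A spectral gap is necessary]\label{thm:necessary}
Let $\pi$ have no atoms and let $P$ be Harris ergodic. The following are equivalent.
\begin{itemize}
\item[(a)] $\gamma>0$.
\item[(b)] $S_n\to1$ for all $r$ and $Y^\star$ as in Section~\ref{sec:setting} with $s=1$.
\end{itemize}
If $\gamma=0$, one can choose $r$ and $Y^\star$ so that $s=1$ and $\liminf_n S_n=0$.
\end{theorem}

The three theorems are proved in Appendices~\ref{app:main}, \ref{app:sharp} and~\ref{app:necessary}.

\paragraph{A threshold inside the critical phase.}
Solving $\Psi_{\gamma_0}(s)=1$ gives the threshold
\[
s^\star(\gamma_0):=
\begin{cases}
\gamma_0, & \gamma_0\le\tfrac12,\\[2pt]
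\bigl(1+4(1-\gamma_0)^2\bigr)^{-1}, & \gamma_0\ge\tfrac12.
\end{cases}
\]
Some sampler with $\gamma\ge\gamma_0$ has limiting accuracy $1$ if and only if $s\ge s^\star(\gamma_0)$. Some such sampler has limiting accuracy $0$ if and only if $s\le1-s^\star(\gamma_0)$. Independent sampling reaches these limits only at $s=1$ and $s=0$. Table~\ref{tab:phases} collects the cases.

\begin{table}[t]
\centering
\caption{Possible limits of the BoN accuracy. The last row is a special case of the third.}\label{tab:phases}
\begin{tabular}{ccc}
\toprule
Tail share & Samplers with $\gamma>0$, $\kappa=1$ & Samplers with $\gamma\ge\gamma_0$\\
\midrule
$s=1$ & $1$ & $1$\\
$s=0$ & $0$ & $0$\\
$0<s<1$ & $s$ & $[1-\Psi_{\gamma_0}(1-s),\Psi_{\gamma_0}(s)]$\\
$\gamma_0\le s\le1-\gamma_0$ & $s$ & $[0,1]$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Example: Gaussian distribution.}
Let $F_c=\mathcal N(\mu_c,\sigma_c^2)$ and $F_w=\mathcal N(\mu_w,\sigma_w^2)$. By Mills' ratio, $s=1$ if $\sigma_c>\sigma_w$, or if $\sigma_c=\sigma_w$ and $\mu_c>\mu_w$. With the roles reversed, $s=0$. So the collapse that \citet{yano} found for $\sigma_w>\sigma_c$ occurs for every sampler with a gap. If the two distributions coincide, then $s=p$. For $p=1/2$, the possible limits form the interval $[1/3,2/3]$ when $\gamma_0=3/4$, and the interval $[0,1]$ when $\gamma_0=1/2$.

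\section{Scaling Law}

We now turn to the speed of convergence. For independent responses, conditioning on the selected response gives the known formula \citep{dorner}
\begin{equation}\label{eq:iid}
1-S_n^{\iid}=n\int_0^1(1-u)^{n-1}\,dw(u).
\end{equation}
We say that $w$ has \emph{index} $\rho$ if it is positive on $(0,1]$ and $w(vu)/w(u)\to v^\rho$ as $u\downarrow0$, for every $v>0$. In that case $\rho\ge1$, and Karamata's theorem gives
\begin{equation}\label{eq:iidrate}
1-S_n^{\iid}\sim\Gamma(1+\rho)\,n\,w(1/n)=n^{1-\rho+o(1)}.
\end{equation}
The scaling laws in \citet[Theorems~2--4]{yano} concern an extreme value approximation of the accuracy. The bounds below concern $S_n$ itself.

\begin{theorem}[Finite-$n$ scaling with dependent responses]\label{thm:scaling}
Let $\gamma>0$. For all integers $n\ge1$ and $0\le L\le(n-1)/2$,
\begin{equation}\label{eq:finite}
1-S_n\le e^{1/n}\,n\int_0^1e^{-\gamma(n-1-2L)u}\,dw(u)+2n^2e^{-\gamma L/4}.
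\end{equation}
If $w$ has index $\rho$, then
\begin{equation}\label{eq:ratio}
\limsup_{n\to\infty}\frac{1-S_n}{1-S_n^{\iid}}\le\kappa^{-\rho}.
\end{equation}
\end{theorem}

Thus dependence never worsens the polynomial exponent. The constant is optimal, and there is no comparable lower bound.

\begin{theorem}[Slowest and exponentially fast samplers]\label{thm:rates}
Fix any $\pi$, $r$ and $Y^\star$ with $s=1$, and let $\gamma_0\in(0,1)$.
\begin{itemize}
\item[(a)] If $w$ has index $\rho$, some reversible sampler with $\gamma\ge\gamma_0$ satisfies $(1-S_n)/(1-S_n^{\iid})\to\gamma_0^{-\rho}$.
\item[(b)] Some reversible sampler with $\gamma\ge\gamma_0$ satisfies $1-S_n\le e^{-\varepsilon n}$ for a constant $\varepsilon>0$ and all $n\ge2$.
\end{itemize}
\end{theorem}

The proofs are in Appendices~\ref{app:scaling} and~\ref{app:rates}. Exchanging the two classes gives the corresponding results for $S_n$ when $s=0$.

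\paragraph{Example: Gaussian distribution.}
The derivative $d\log w/d\log u$ is the hazard rate of $F_w$ divided by that of $F$. In the correct-dominant phase it tends to $\sigma_c^2/\sigma_w^2$, so $w$ has index $\rho=\sigma_c^2/\sigma_w^2$. Then \eqref{eq:iidrate} is the Gaussian rate computed in \citet[Appendix~A.7]{yano}. Among samplers with $\gamma\ge\gamma_0$, the largest possible asymptotic inflation of this error is exactly $\gamma_0^{-\sigma_c^2/\sigma_w^2}$.

\section{Data-Dependent Stopping}

Early stopping rules choose the budget after seeing scores, so a guarantee for each fixed $n$ does not cover them. An integral condition gives a guarantee for all large budgets at once.

\begin{theorem}[Almost sure dominance]\label{thm:as}
Let $\gamma>0$. If $\int_0^1u^{-1}\,dw(u)<\infty$, then almost surely BoN returns a correct response for all sufficiently large $n$. If $\int_0^1u^{-1}\,dc(u)<\infty$, then almost surely it returns an incorrect response for all sufficiently large $n$.
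\end{theorem}

The proof is in Appendix~\ref{app:as}. For independent responses, the statement follows from the classical Poisson structure of record values \citep[Chapter~4]{resnick}.

\paragraph{Example: Gaussian distribution.}
The first integral is at most $p^{-1}\int dF_w/(1-F_c)$. By Mills' ratio, this is finite throughout the correct-dominant phase. By symmetry, the second integral is finite throughout the incorrect-dominant phase. In the latter phase, consider all rules that choose a budget of at least $n$, using any information at all. The best accuracy among them tends to $0$ as $n\to\infty$.

\section{Related Work}

\paragraph{Analysis of Best-of-N sampling.}
The closest work is \citet{yano}, from which we take the model and the three phases. \citet{dorner} derive the limit for independent responses when the ROC curve is continuously differentiable near the origin. \citet{iyengar} derives it when the conditional probability of correctness converges at the top of the score range. \citet{khalaf}, \citet{gui} and \citet{misra} study the turning points of the accuracy curve. In all these analyses, the responses to a given problem are independent. Dependence has been studied through effective sample sizes \citep{bay} and through a two-state chain for correctness under revision \citep{wang}. We are not aware of earlier sharp bounds on reward-based selection from a general Markov chain.

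\paragraph{Extremes and hitting times of Markov chains.}
Clustering of extremes is classically measured by the extremal index \citep{leadbetter}. Our proofs use two standard devices of that theory: division into nearly independent blocks, and regeneration \citep{rootzen}. \citet{roberts} relate the extremal index to geometric ergodicity, which is the nearest precedent for Theorem~\ref{thm:necessary}. The extremal index describes how large the maximum is, whereas we need to know which class attains it. The proof of Lemma~\ref{lem:mask} adapts the known principle that observing a chain only on a subset does not decrease its spectral gap; see \citet{beltran}. The weighted count of consecutive visits and the matching constructions, which together identify $\Psi_\kappa$, are to our knowledge new.

\section{Conclusion}

We extended the tail competition theorem for BoN from independent responses to Markov chains with a spectral gap. When one tail dominates, the reward model alone determines the limit, and dependence increases a polynomial error by at most a sharp constant factor. When neither tail dominates, the sampler also matters, and \eqref{eq:psi} describes exactly how much.

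\paragraph{Limitations and Future Work.}
Our samplers preserve the response distribution, so revision procedures whose output keeps drifting are not covered. The samplers in Theorems~\ref{thm:sharp} and~\ref{thm:rates} use correctness labels. They establish sharpness and are not practical algorithms. Those in Theorem~\ref{thm:sharp} are in general not reversible, and we have not determined the exact interval for reversible samplers. Finally, this work is theoretical, and estimating $\kappa$ for actual LLM samplers is left open.

\begin{thebibliography}{99}
\small
\bibitem[Ajtai et~al.(1987)]{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. Deterministic simulation in LOGSPACE. In \emph{STOC}, 1987.
\bibitem[Bay and Yearick(2026)]{bay} Y.~Y. Bay and K.~A. Yearick. When more sampling hurts: The modal ceiling and correlation ceiling of test-time scaling. arXiv:2606.28661, 2026.
\bibitem[Beltr\'an and Landim(2015)]{beltran} J.~Beltr\'an and C.~Landim. A martingale approach to metastability. \emph{Probab. Theory Related Fields}, 161, 2015.
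\bibitem[Bingham et~al.(1987)]{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[Brown et~al.(2024)]{brown} B.~Brown et~al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.
\bibitem[Cobbe et~al.(2021)]{cobbe} K.~Cobbe et~al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.
\bibitem[Dorner et~al.(2025)]{dorner} F.~E. Dorner, Y.~Chen, A.~F. Cruz, and F.~Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399, 2025.
\bibitem[Eagleson(1976)]{eagleson} G.~K. Eagleson. Some simple conditions for limit theorems to be mixing. \emph{Teor. Veroyatnost. i Primenen.}, 21, 1976.
\bibitem[Faria and Smith(2025)]{faria} G.~Faria and N.~A. Smith. Sample, don't search: Rethinking test-time alignment for language models. arXiv:2504.03790, 2025.
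\bibitem[Fill(1991)]{fill} J.~A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem[Gao et~al.(2023)]{gao} L.~Gao, J.~Schulman, and J.~Hilton. Scaling laws for reward model overoptimization. In \emph{ICML}, 2023.
\bibitem[Goel et~al.(2006)]{goel} S.~Goel, R.~Montenegro, and P.~Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.}, 11, 2006.
\bibitem[Gui et~al.(2026)]{gui} C.~Gui, Y.~Shao, L.~Li, J.~Guo, and M.~Wang. Whether or where? Tail calibration signals finite-budget reward hacking in Best-of-N selection. arXiv:2610.34375, 2026.
\bibitem[Iyengar(2026)]{iyengar} S.~Iyengar. Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255, 2026.
\bibitem[Karan and Du(2025)]{karan} A.~Karan and Y.~Du. Reasoning with sampling: Your base model is smarter than you think. arXiv:2510.14901, 2025.
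\bibitem[Khalaf et~al.(2025)]{khalaf} H.~Khalaf, C.~Mayrink Verdun, A.~Oesterling, H.~Lakkaraju, and F.~du~Pin Calmon. Inference-time reward hacking in large language models. In \emph{NeurIPS}, 2025.
\bibitem[Lawler and Sokal(1988)]{lawler} G.~F. Lawler and A.~D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.}, 309, 1988.
\bibitem[Leadbetter(1983)]{leadbetter} M.~R. Leadbetter. Extremes and local dependence in stationary sequences. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem[Madaan et~al.(2023)]{madaan} A.~Madaan et~al. Self-Refine: Iterative refinement with self-feedback. In \emph{NeurIPS}, 2023.
\bibitem[Meyn and Tweedie(2009)]{meyn} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem[Misra et~al.(2026)]{misra} U.~Misra, N.~Ananthakrishnan, and M.~Jagadeesan. Nonmonotone scaling of Best-of-N under reward misalignment. arXiv:2612.37479, 2026.
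\bibitem[Pearcy(1966)]{pearcy} C.~Pearcy. An elementary proof of the power inequality for the numerical radius. \emph{Michigan Math. J.}, 13, 1966.
\bibitem[Resnick(1987)]{resnick} S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem[Roberts et~al.(2006)]{roberts} G.~O. Roberts, J.~S. Rosenthal, J.~Segers, and B.~Sousa. Extremal indices, geometric ergodicity of Markov chains, and MCMC. \emph{Extremes}, 9, 2006.
\bibitem[Rootz\'en(1988)]{rootzen} H.~Rootz\'en. Maxima and exceedances of stationary Markov chains. \emph{Adv. Appl. Probab.}, 20, 1988.
\bibitem[Wang et~al.(2026)]{wang} Y.~Wang, J.~Wang, R.~Chen, T.~Zeng, X.-Y. Wei, and Q.~Li. MarkovScale: Towards optimal sequential scaling at inference time. arXiv:2602.01120, 2026.
\bibitem[Yano et~al.(2026)]{yano} T.~Yano, Y.~Ishibashi, and M.~Oyamada. Tail competition explains scaling in Best-of-N sampling for verifiable problems. arXiv:2610.19362, 2026.
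\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Standard Tools}
We use four published results.

\emph{Berger's power inequality} \citep{pearcy}. For a bounded operator $M$ on a complex Hilbert space, let $\omega(M):=\sup_{\|f\|=1}|\langle f,Mf\rangle|$. Then $\omega(M^m)\le\omega(M)^m$.

\emph{Karamata's theorem} \citep[Theorem~1.7.1$'$]{bgt}. Let $H$ be the distribution function of a finite measure on $[0,\infty)$, let $\rho,\ell\ge0$, and let $g$ be slowly varying at infinity. Then $H(u)\sim\ell u^\rho g(1/u)$ as $u\downarrow0$ if and only if $\int e^{-tu}dH(u)\sim\ell\,\Gamma(1+\rho)t^{-\rho}g(t)$ as $t\to\infty$. For $\ell=0$, both relations are read as little-$o$ statements.

\emph{Cheeger's inequality} \citep{lawler}, applied to $(P+P^*)/2$. If $\Phi$ is the infimum of $\cE(\one_B)/(\pi(B)\pi(B^c))$ over $0<\pi(B)<1$, then $\gamma\ge\Phi^2/8$.

\emph{Existence of small sets} \citep[Theorem~5.2.1]{meyn}. A Harris ergodic chain is $\pi$-irreducible. Hence there are a set $H$ with $\pi(H)>0$, an integer $m\ge1$ and $\delta>0$ such that $P^m(y,B)\ge\delta\pi(B)$ for all $y\in H$ and $B\subseteq H$.

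By \eqref{eq:form}, composing $f$ with a $1$-Lipschitz function does not increase $\cE(f)$. The time reversal $P^*$ has the same Dirichlet form as $P$. We also need two elementary facts, the first of which is standard \citep[cf.][]{fill}.

\begin{lemma}[Lazy smoothing]\label{lem:lazy}
Let $K_L:=((I+P)/2)^L$. Then $\|K_Lf-\pi(f)\|\le e^{-\gamma L/4}\|f\|$, and the same holds with $P^*$ in place of $P$.
\end{lemma}
\begin{proof}
If $\pi(f)=0$, then $\|(f+Pf)/2\|^2\le\frac12\|f\|^2+\frac12\langle f,Pf\rangle\le(1-\gamma/2)\|f\|^2$. Apply this $L$ times, starting from $f-\pi(f)$.
\end{proof}

\begin{lemma}[Independent competitors]\label{lem:comp}
Let $(V_j,J_j)$, $1\le j\le k$, be i.i.d.\ in $[0,1]\times\{0,1\}$, with $k\ge2$. Suppose that $G(v):=\Pr(V_1\le v)$ is continuous and that $G_1(v):=\Pr(V_1\le v,J_1=1)\le\theta G(v)$ for $v\le v_0$. Then the pair with the smallest $V_j$ has $J_j=1$ with probability at most $\theta+k(1-G(v_0))^{k-1}$.
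\end{lemma}
\begin{proof}
Let $V':=\min_{j\ge2}V_j$. The probability is $k\,\E G_1(V')\le\theta k\,\E G(V')+k\Pr(V'>v_0)$. By symmetry, $k\,\E G(V')=1$.
\end{proof}

\subsection{Lemma~\ref{lem:share}}\label{app:share}
\begin{proof}
To pass from $A_n(k)$ to $A_n(k+1)$, add one correct score and delete one incorrect score. The outcome changes only if the added or the deleted score is the largest of its class. Hence
\[
|A_n(k+1)-A_n(k)|\le\frac1{k+1}+\frac1{n-k}.
\]
A variable $K\sim\mathrm{Bin}(n,p)$ is within $n^{2/3}$ of $np$ with probability tending to $1$. Therefore $S_n^{\iid}=\E A_n(K)\to\ell$.

As in \eqref{eq:iid}, $S_n^{\iid}=n\int_0^\infty e^{-(n-1)v}dH(v)$ with $H(v):=c(1-e^{-v})$. The Laplace transform is monotone, so $t\int e^{-tv}dH(v)\to\ell$ along real $t$ as well. Karamata's theorem gives $H(v)/v\to\ell$, that is, $c(u)/u\to\ell$.
\end{proof}

\subsection{Lemma~\ref{lem:wait}}\label{app:wait}
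\begin{proof}
We may assume $m\ge1$ and $0<u<1$. Let $\Lambda$ be the infimum of $\cE(f)$ over all $f\ge0$ with $\|f\|=1$ that vanish on $T_u$. Then $\Lambda\le1$. Let $R$ be multiplication by $\one_{T_u^c}$, and put $M:=RPR$. For complex $f$ and $g:=R|f|$,
\[
|\langle f,Mf\rangle|\le\langle g,Pg\rangle=\|g\|^2-\cE(g)\le(1-\Lambda)\|f\|^2 .
\]
The power inequality gives
\[
\Pr(y_1,\dots,y_m\notin T_u)=\langle R1,M^{m-1}R1\rangle\le(1-u)(1-\Lambda)^{m-1}\le e^{-m\min\{u,\Lambda\}}.
\]
Every admissible $f$ has $\Var f\ge u$, so $\Lambda\ge\gamma u$. This proves the first claim.

For the second, it suffices to show $\Lambda\ge(\kappa-o(1))u$ as $u\downarrow0$. Take an admissible $f$. We may assume $\cE(f)\le u$. Then $\Var f\le u/\gamma$, so $\mu:=\pi(f)\ge\sqrt{1-u/\gamma}$. Put $g:=(\mu-u^{1/3}-f)_+$. Chebyshev's inequality gives $\pi(g\ne0)\le u^{1/3}/\gamma$. For small $u$, we have $g=\mu-u^{1/3}$ on $T_u$. Thus
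\[
\cE(f)\ge\cE(g)\ge\kappa(u^{1/3}/\gamma)\,\bigl(\sqrt{1-u/\gamma}-u^{1/3}\bigr)^2u=(\kappa-o(1))u.\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{lem:mask}}\label{app:mask}
\begin{proofsketch}
If a path visits $C$, each of its visits to $W$ can be charged to a different pair of consecutive visits to $C\cup W$. A weighted count of such pairs is a quadratic form of the return kernel, and the tail gap bounds this form.
\end{proofsketch}
\begin{proof}
Put $B:=C\cup W$ and $f:=t\one_C+\one_W$.

\emph{Step 1: counting.} Let $x_1,\dots,x_N$ be the successive members of $y_1,\dots,y_b$ that lie in $B$. Let $N_W$ of them lie in $W$. Let $N'$ be the number of pairs $(x_j,x_{j+1})$ with at least one member in $W$. We claim that
\[
\one\{\text{$W$ is visited and $C$ is not}\}\ \ge\ N_W-N'\ \ge\ N_W-\frac1t\sum_{j<N}f(x_j)f(x_{j+1}).
\]
If $N=0$, all terms vanish. If $N\ge1$ and $C$ is not visited, then $N_W-N'=1$. If some $x_{j_0}$ lies in $C$, assign to each $x_j\in W$ the pair that it forms with its neighbor on the side of $j_0$. This assignment is injective, so $N_W\le N'$. The second inequality holds because each pair counted by $N'$ has $f(x_j)f(x_{j+1})\ge t$.

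For a chain started at $y_0=y$, let $\tau$ and $\tau^+$ be the first times $j\ge0$ and $j\ge1$ with $y_j\in B$. Put $g_b(y):=\E_y[f(y_{\tau^+});\tau^+\le b]$. Taking expectations and using the Markov property at each of the $b$ times gives
\begin{equation}\label{eq:count}
\frac1b\Pr(\text{$W$ is visited and $C$ is not})\ge\pi(W)-\frac1t\langle f,g_b\rangle .
\end{equation}

\emph{Step 2: the return kernel.} Let $z:=1-\sqrt{a/b}\in[0,1)$, and define
\[
h(y):=\E_y[z^{\tau}f(y_\tau);\tau<\infty],\qquad
g(y):=zPh(y)=\E_y[z^{\tau^+}f(y_{\tau^+});\tau^+<\infty].
\]
Then $h=f$ on $B$ and $h=g$ off $B$. Invariance of $\pi$ gives
\[
(1-z)\pi(h)=\pi(h-g)=\int_B(f-g)\,d\pi\le a,
\]
so $\pi(h)\le\eta^2$. By Markov's inequality, $h_0:=(h-\eta)_+$ satisfies $\pi(h_0\ne0)\le\eta$. Hence $\cE(h)\ge\cE(h_0)\ge\kappa(\eta)\|h_0\|^2$. Since $\kappa(\eta)\le1$,
\[
\|f\|^2-\langle f,g\rangle=\langle h,h-g\rangle=(1-z)\|h\|^2+z\,\cE(h)\ge\kappa(\eta)\|h_0\|^2 .
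\]
On $B$ we have $h_0^2\ge f^2-2\eta$, so $\|h_0\|^2\ge\|f\|^2-2\eta a$. Also $g_b\le g+(1-z^b)\le g+\eta^2\le g+\eta$. Together these give
\[
\langle f,g_b\rangle\le(1-\kappa(\eta))\|f\|^2+3\eta a .
\]
Substitute this and $\|f\|^2=t^2\pi(C)+\pi(W)$ into \eqref{eq:count}.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{app:main}
\begin{proofsketch}
We cut the sample into about $\sqrt n$ blocks. Lemma~\ref{lem:mask} bounds the chance that a block containing a high score is led by a correct response. Short spacings of random length make the blocks nearly independent, even for a periodic chain. Lemma~\ref{lem:comp} then transfers the bound to the winning block.
\end{proofsketch}
\begin{proof}
Let $E_n$ be the event that some response of minimal rank among $y_1,\dots,y_n$ is correct. Then $S_n\le\Pr(E_n)$. It suffices to prove $\limsup\Pr(E_n)\le\Psi_\kappa(\overline s)$, because exchanging the classes then gives the lower bound in \eqref{eq:main}.

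This is trivial if $\overline s=1$. Otherwise, by continuity of $\Psi_\kappa$, it suffices to prove the bound with any $\sigma\in(\overline s,1)$ in place of $\overline s$. Put
\[
\lambda:=1-\kappa,\qquad t:=\min\Bigl\{1,\sqrt{\tfrac{1-\sigma}{\sigma}}\Bigr\},\qquad
\Delta:=1-\sigma-\lambda\Bigl(t\sigma+\frac{1-\sigma}{t}\Bigr)=D_\kappa(\sigma)-\sigma .
\]
If $\Delta\le0$, then $\Psi_\kappa(\sigma)=1$ and there is nothing to prove. So assume $\Delta>0$, which forces $\lambda<t$. For large $n$, set
\[
k:=\lfloor\sqrt n\rfloor,\qquad L:=\lceil\log^2n\rceil,\qquad b:=\lfloor n/k\rfloor-L,\qquad v_0:=L/n .
\]
Then $bv_0\to0$, and $c(u)\le\sigma u$ for all $u\le v_0$.

\emph{Step 1: one block.} Let $V$ be the minimal rank among $y_1,\dots,y_b$. Let $J=1$ if a correct response attains it, and $J=0$ otherwise. Define $G$ and $G_1$ as in Lemma~\ref{lem:comp}. A union bound shows that $G$ is $b$-Lipschitz.

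Fix $0<u\le v_0$, and put $C:=T_u\cap Y^\star$ and $W:=T_u\setminus Y^\star$. Let $q$ be the probability that the block visits $C$, and $q'$ the probability that it visits $W$ but not $C$. Then
\[
G_1(u)\le q\le b\sigma u,\qquad G(u)=q+q'.
\]
In Lemma~\ref{lem:mask} we have $\eta\le(bv_0)^{1/4}\to0$. Hence, uniformly in $u$,
\[
q'/b\ge(1-\lambda/t)\,w(u)-\lambda t\,c(u)-o(1)\,u\ge(\Delta-o(1))\,u .
\]
It follows that, uniformly for $0<u\le v_0$,
\begin{equation}\label{eq:block}
\frac{G_1(u)}{G(u)}\le\frac{\sigma}{\sigma+\Delta-o(1)}=\Psi_\kappa(\sigma)+o(1).
\end{equation}

\emph{Step 2: placing the blocks.} Starting at index $1$, lay down $k$ blocks of length $b$. Between consecutive blocks, skip $\mathrm{Bin}(L,1/2)$ indices, independently of everything else. The blocks fit in $\{1,\dots,n\}$ and leave at most $k(L+1)$ indices uncovered. By Lemma~\ref{lem:wait}, the minimal rank is attained at an uncovered index with probability at most
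\[
e^{-\gamma v_0n}+k(L+1)v_0\to0 .
\]
Let $(V_j,J_j)$ be the variables of block $j$. Each pair has the law of $(V,J)$, and
\begin{equation}\label{eq:sum}
\Pr(E_n)\le\sum_{j=1}^k\Pr\bigl(J_j=1,\ V_j\le V_i\text{ for all }i\ne j\bigr)+o(1).
\end{equation}

\emph{Step 3: decoupling.} The kernel from the last response of a block to the first response of the next is $PK_L$. Let $B_j$ be an event determined by the responses in block $j$. By the Markov property,
\[
\Pr(B_1\cap\dots\cap B_{j+1})=\langle\varphi,PK_L\psi\rangle .
\]
Here $\varphi$ is the conditional probability of $B_1\cap\dots\cap B_j$ given the last response of block $j$, and $\psi$ is that of $B_{j+1}$ given the first response of block $j+1$. Lemma~\ref{lem:lazy} and induction give
\begin{equation}\label{eq:dec}
\Bigl|\Pr\Bigl(\bigcap_{j}B_j\Bigr)-\prod_j\Pr(B_j)\Bigr|\le ke^{-\gamma L/4}.
\end{equation}
Let $\delta:=n^{-2}$. Up to a null set, the $j$th event in \eqref{eq:sum} is covered by the disjoint events
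\[
\bigl\{J_j=1,\ l\delta<V_j\le(l+1)\delta,\ V_i>l\delta\text{ for all }i\ne j\bigr\},\qquad 0\le l<n^2 .
\]
Each has the form required in \eqref{eq:dec}. Replacing the blocks by independent ones therefore changes the sum of their probabilities over $j$ and $l$ by at most $k^2n^2e^{-\gamma L/4}\to0$.

The union over $l$ is contained in $\{J_j=1,\ V_j\le\min_{i\ne j}V_i+\delta\}$. For independent blocks, removing $\delta$ costs at most $b\delta$ for each $j$, and $kb\delta\le1/n$. Now Lemma~\ref{lem:comp}, \eqref{eq:block} and Lemma~\ref{lem:wait} give
\[
\Pr(E_n)\le\Psi_\kappa(\sigma)+ke^{-\gamma v_0b(k-1)}+o(1)=\Psi_\kappa(\sigma)+o(1),
\]
because $v_0b(k-1)\sim\log^2n$. This proves \eqref{eq:main}. The three regimes follow from $\Psi_\kappa(0)=0$ and $\Psi_1(s)=s$.

\emph{Step 4: other initial laws.} We use the averaging argument of \citet{eagleson}. Let $g$ be the density of the initial law with respect to $\pi$. Extend the stationary chain to all integer times, and let $E_n^{(j)}$ be the event $E_n$ for the window $1-j,\dots,n-j$. For each fixed $j\ge0$,
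\[
\Pr(E_n^{(j)}\,\triangle\,E_n)\le e^{-\gamma v_0(n-j)}+2jv_0\to0 .
\]
The probability of $E_n$ under the new initial law is therefore
\[
\E\bigl[g(y_{1-j});E_n^{(j)}\bigr]=\E\bigl[g(y_{1-j});E_n\bigr]+o(1).
\]
Averaging over $0\le j<m$ shows that it differs from $\Pr(E_n)$ by at most $\E|m^{-1}\sum_{j<m}g(y_{1-j})-1|+o(1)$. The chain is ergodic because $\gamma>0$, so the first term tends to $0$ as $m\to\infty$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proofsketch}
We group incorrect responses with correct ones that score slightly higher. The sampler moves along paths of the form incorrect, correct, incorrect, so one correct response masks neighbors on both sides. The transition probabilities are tuned to give equality in the leading terms of Lemma~\ref{lem:mask}.
\end{proofsketch}

All our extremal samplers come from one construction.

\begin{lemma}[Restart construction]\label{lem:restart}
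Let $0\le\lambda<1$. Let $Q$ be a sub-Markov kernel with $\pi Q\le\pi$ and $\langle f,Qf\rangle\le\lambda\|f\|^2$ for all $f$. Put
\[
\chi:=1-Q1,\qquad Z:=\pi(\chi),\qquad\nu:=(\pi-\pi Q)/Z .
\]
Then $P(y,\cdot):=Q(y,\cdot)+\chi(y)\nu$ is a sampler with $\gamma\ge1-\lambda$. It is reversible if $Q$ is self-adjoint.
\end{lemma}
\begin{proof}
Taking $f=1$ gives $Z\ge1-\lambda>0$, and $\pi P=\pi Q+Z\nu=\pi$. Adding a constant to $f$ changes neither $\cE(f)$ nor $\Var f$, so we may assume $\nu(f)=0$. Then $Pf=Qf$, and $\cE(f)\ge(1-\lambda)\|f\|^2\ge(1-\lambda)\Var f$. If $Q$ is self-adjoint, then $\nu=\chi\pi/Z$, so the restart term is self-adjoint too.
\end{proof}

After its first restart, this chain is a concatenation of i.i.d.\ \emph{excursions}. Each starts from $\nu$ and follows $Q$ until the next restart. The expected occupation measure of an excursion is $\sum_{j\ge0}\nu Q^j\le\pi/Z$, by telescoping. So an excursion has finite mean length, and its minimal rank has a continuous distribution.

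\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $s\in\{0,1\}$, the interval is $\{s\}$ and independent sampling works. So let $0<s<1$. By exchanging the classes, we may assume $s\le\ell\le\Psi_{\gamma_0}(s)$. Put $\lambda:=1-\gamma_0$.

\emph{Step 1: cells.} Let $\epsilon(u):=\sup_{0<v\le u}|c(v)/v-s|$. Start with $u_1=1$ and $m_1=2$, and put $u_{j+1}:=(1-1/m_j)u_j$. Let $m_{j+1}:=m_j+1$ if $\epsilon(u_{j+1})\le(m_j+1)^{-2}$, and $m_{j+1}:=m_j$ otherwise.

Since $m_j\le j+1$, we have $u_j\to0$. Hence $m_j\to\infty$, and eventually $\epsilon(u_j)\le m_j^{-2}$. The interval $I_j:=(u_{j+1},u_j]$ has length $u_j/m_j$. Thus $|I_j|=o(u_j)$, $|I_{j+1}|\sim|I_j|$, and $c(u_j)-c(u_{j+1})=(s+O(1/m_j))|I_j|$. Define
\[
C_j:=\{U\in I_{j+1}\}\cap Y^\star,\qquad W_j:=\{U\in I_j\}\setminus Y^\star .
\]
Their masses satisfy $c_j\sim s|I_j|$ and $w_j\sim(1-s)|I_j|$, and are positive for all $j\ge j_0$, say. The cells $C_j\cup W_j$, $j\ge j_0$, are disjoint and cover all sufficiently small positive ranks. Every response in $C_j$ outscores every response in $W_j$.

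\emph{Step 2: the kernel.} Split $W_j$ into sets $W_j^-$ and $W_j^+$ of equal mass. Fix $\vartheta\in[0,1]$, and put
\[
t_j:=\min\Bigl\{1,\sqrt{\tfrac{w_j}{c_j}}\Bigr\},\qquad
\alpha_j^0:=\frac{2\lambda t_jc_j}{w_j},\qquad
\beta_j^0:=\lambda\Bigl(1-\frac{t_j^2c_j}{w_j}\Bigr),\qquad
(\alpha_j,\beta_j):=\frac{\vartheta\,(\alpha_j^0,\beta_j^0)}{\max\{1,\alpha_j^0+\beta_j^0\}} .
\]
Then $\alpha_j+\beta_j\le1$, $0\le\beta_j\le\lambda$, and $\phi_j:=\alpha_jw_j/2\le\lambda t_jc_j\le c_j$. Let $Q$ vanish outside the cells, and let it have the following moves in cell $j$.
\begin{itemize}
\item From $W_j^-$, stay put with probability $\beta_j$, or draw from $\pi(\cdot\mid C_j)$ with probability $\alpha_j$.
\item From $C_j$, draw from $\pi(\cdot\mid W_j^+)$ with probability $\phi_j/c_j$.
\item From $W_j^+$, stay put with probability $\beta_j$.
\end{itemize}
The density of $\pi Q$ is $\beta_j$ on $W_j^-$, $\phi_j/c_j$ on $C_j$, and $\alpha_j+\beta_j$ on $W_j^+$. So $\pi Q\le\pi$.

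Given $f$, let $f_C$ and $f_W$ be its averages over $C_j$ and $W_j$. Put $X:=\|f\one_{C_j}\|$ and $Y:=\|f\one_{W_j}\|$. The contribution of cell $j$ to $\langle f,Qf\rangle$ is
\[
\beta_jY^2+2\phi_jf_Cf_W\le\beta_j^0Y^2+2\lambda t_j\sqrt{\frac{c_j}{w_j}}\,XY
\le\beta_j^0Y^2+\lambda X^2+\frac{\lambda t_j^2c_j}{w_j}Y^2=\lambda(X^2+Y^2).
\]
Lemma~\ref{lem:restart} therefore gives a sampler with $\gamma\ge\gamma_0$.

\emph{Step 3: one excursion.} Weight excursions by the initial measure $Z\nu=\pi-\pi Q$. Those in cell $j$ have total weight $c_j+w_j(1-\alpha_j-\beta_j)$. The best response of such an excursion is correct exactly when it visits $C_j$. The excursions that do so start in $C_j$ or in $W_j^-$, and have weight
\[
(c_j-\phi_j)+\frac{(1-\beta_j)w_j}{2}\cdot\frac{\alpha_j}{1-\beta_j}=c_j .
\]
For either value of $t_j$, we have $w_j(\alpha_j^0+\beta_j^0)=\lambda(t_jc_j+w_j/t_j)$. Divided by $|I_j|$, this tends to $1-D_{\gamma_0}(s)$. Consequently,
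\[
\frac{w_j(\alpha_j+\beta_j)}{|I_j|}\to\vartheta d,\qquad d:=1-\max\{s,D_{\gamma_0}(s)\}.
\]
Let $V$ be the minimal rank of an excursion, and let $J$ indicate that its best response is correct. The cells that straddle rank $u$ have mass $o(u)$. Summing over cells gives, in the notation of Lemma~\ref{lem:comp},
\[
ZG_1(u)\sim su,\qquad ZG(u)\sim(1-\vartheta d)u\qquad(u\downarrow0).
\]
As $\vartheta$ runs from $0$ to $1$, the ratio $s/(1-\vartheta d)$ runs from $s$ to $\Psi_{\gamma_0}(s)$. Choose $\vartheta$ so that it equals $\ell$. Apply Lemma~\ref{lem:comp} to $J$ and to $1-J$, letting first $k\to\infty$ and then $v_0\downarrow0$. This shows that the best response in $k$ independent excursions is correct with probability tending to $\ell$.

\emph{Step 4: the chain.} Let $\mu$ be the mean excursion length, and put $k_\pm:=\lfloor(1\pm\varepsilon)n/\mu\rfloor$. The initial segment before the first restart is almost surely finite, and its ranks are positive. By the law of large numbers, with probability tending to $1$, time $n$ falls after the end of excursion $k_-$ and before the end of excursion $k_+$.

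The best of the first $k_-$ excursions beats the initial segment with probability tending to $1$. By symmetry, it is also the best of the first $k_+$ with probability $k_-/k_+$. Hence $\limsup|S_n-\ell|\le2\varepsilon$ for every $\varepsilon\in(0,1)$.
\end{proof}

\subsection{Theorem~\ref{thm:necessary}}\label{app:necessary}
\begin{proofsketch}
Without a gap, there are rare sets that the chain enters far less often than their mass suggests. We make them correct and give them high scores. Just below each one we place a much smaller incorrect set that the chain finds first.
\end{proofsketch}
\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). Suppose that $\gamma=0$.

\emph{Step 1: sets that are hard to find.} Cheeger's inequality gives sets $B_j$ with $0<a_j:=\pi(B_j)\le1/2$ and $\cE(\one_{B_j})/a_j\to0$. Note that $\cE(\one_B)$ is the probability of leaving $B$ at a given step, and also that of entering it. For each $i$,
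\[
\frac{a_j}2\le\pi(B_j)\pi(B_j^c)\le i\,\cE(\one_{B_j})+\int\|P^i(y,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dy).
\]
Letting $j\to\infty$ and then $i\to\infty$ shows that $a_j\to0$. Let $H,m,\delta$ be as in the small set theorem. Passing to a subsequence, we may assume
\[
a_1\le\pi(H)/8,\qquad a_{j+1}\le a_j/(2j^3),\qquad\cE(\one_{B_j})\le a_j/j^3 .
\]

\emph{Step 2: the reward model.} Since $\sum_ja_j\le\pi(H)/4$, there are disjoint sets $W_j\subseteq H\setminus\bigcup_iB_i$ with $\pi(W_j)=a_j/j$. Let $Y^\star$ be the complement of $\bigcup_jW_j$. Almost every $y$ lies in only finitely many $B_j$. Put $N(y):=2j+1$ if $j$ is the largest index with $y\in B_j$. Put $N:=2j$ on $W_j$, and $N:=0$ elsewhere.

Let $\xi$ be a $(0,1)$-valued function that is uniform under $\pi$, and set $r:=N+\xi$. Its distribution has no atoms. For $2j-1\le t<2j+1$, the set $\{r>t\}$ contains $B_j$ up to a null set. Its incorrect part lies in $\bigcup_{i\ge j}W_i$, which has mass at most $2a_j/j$. Thus $s=1$.

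\emph{Step 3: failure.} Let $n_j:=\lceil j^2/a_j\rceil\le2j^2/a_j$. Within $n_j$ steps, the chain visits $B_j$ with probability at most $a_j+n_j\cE(\one_{B_j})\le a_j+2/j$. It visits $\bigcup_{i>j}(B_i\cup W_i)$ with probability at most $4n_ja_{j+1}\le4/j$.

Let $\tau_1$ be the time of the first visit to $H$, and $\tau_{i+1}$ that of the first visit at or after $\tau_i+m$. Put $k_j:=\lfloor n_j\pi(H)/(2m)\rfloor$. By the ergodic theorem, $\Pr(\tau_{k_j}+m\le n_j)\to1$. By the strong Markov property,
\[
\Pr\bigl(y_{\tau_i+m}\notin W_j\text{ for all }i\le k_j\bigr)\le(1-\delta a_j/j)^{k_j}\to0 .
\]
So, with probability tending to $1$, the chain visits $W_j$ and no response with a larger value of $N$. BoN then returns a member of $W_j$, and $S_{n_j}\to0$.
\end{proof}

\subsection{Theorem~\ref{thm:scaling}}\label{app:scaling}
\begin{proofsketch}
An incorrect response wins only if its past and its future both avoid better ranks. After discarding $L$ steps on each side, we can bound both events as if the chain were stationary.
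\end{proofsketch}

\begin{lemma}[One incorrect winner]\label{lem:one}
Let $\Lambda:[0,1]\to[0,\infty)$ be $1$-Lipschitz, with $\Pr(y_1,\dots,y_j\notin T_u)\le e^{-j\Lambda(u)}$ for all $j$ and $u$. For $1\le i\le n$ and an integer $L\ge0$ with $m:=n-1-2L\ge0$,
\[
\Pr\Bigl(y_i\notin Y^\star,\ U(y_i)=\min_{j\le n}U(y_j)\Bigr)\le e^{1/n}\int_0^1e^{-m\Lambda(u)}\,dw(u)+2ne^{-\gamma L/4}.
\]
\end{lemma}
\begin{proof}
Let $\delta:=n^{-2}$ and $B_l:=\{l\delta<U\le(l+1)\delta\}\setminus Y^\star$ for $0\le l<n^2$. Fix $l$. Given a current response $y$, let $v_j(y)$ and $v_j^*(y)$ be the probabilities that the next $j$ responses, and the previous $j$ responses, avoid $T_{l\delta}$. Past and future are conditionally independent given $y_i$. So the part of the event with $y_i\in B_l$ has probability at most $\int_{B_l}v^*_{i-1}v_{n-i}\,d\pi$.

If $j\ge L$ and $0\le k\le L$, then $v_j\le P^kv_{j-k}\le P^kv_{j-L}$. Averaging over $k\sim\mathrm{Bin}(L,1/2)$ gives $v_j\le K_Lv_{j-L}$. By Lemma~\ref{lem:lazy},
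\[
v_j\le e^{-(j-L)_+\Lambda(l\delta)}+g_j,\qquad g_j\ge0,\qquad\|g_j\|\le e^{-\gamma L/4}.
\]
This also holds for $j<L$, with $g_j=0$. The same bound holds for $v_j^*$, with some $g_j^*$. Since $v_j,v_j^*\le1$,
\[
v^*_{i-1}v_{n-i}\le e^{-m\Lambda(l\delta)}+g^*_{i-1}+g_{n-i}.
\]
On $B_l$, the first term is at most $e^{1/n}e^{-m\Lambda(U)}$. By Cauchy--Schwarz, the other two integrate over $B_l$ to at most $2\sqrt\delta\,e^{-\gamma L/4}$. Now sum over $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
By Lemma~\ref{lem:wait}, we may take $\Lambda(u)=\gamma u$ in Lemma~\ref{lem:one}. Summing over $i$ gives \eqref{eq:finite}.

Now let $w$ have index $\rho$. For every $\theta>0$ and every sequence $m_n\sim n$, Karamata's theorem gives
\begin{equation}\label{eq:abel}
\int_0^1e^{-\theta m_nu}\,dw(u)\sim\Gamma(1+\rho)\,\theta^{-\rho}\,w(1/n).
\end{equation}
Since $w(1/n)=n^{-\rho+o(1)}$, terms that decay faster than every power of $n$ are negligible. We have $1-u\le e^{-u}$ for all $u$, and $1-u\ge e^{-(1+\varepsilon)u}$ near $0$. Hence \eqref{eq:iid} and \eqref{eq:abel} imply \eqref{eq:iidrate}.

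Fix $0<\kappa'<\kappa$. By Lemma~\ref{lem:wait}, we may also take $\Lambda(u)=\kappa'\min\{u,u_0\}$. With $L=\lceil\sqrt n\rceil$ and $m=n-1-2L$, this gives
\[
1-S_n\le e^{1/n}\,n\Bigl(\int_0^1e^{-\kappa'mu}\,dw(u)+e^{-\kappa'mu_0}\Bigr)+2n^2e^{-\gamma L/4}.
\]
Apply \eqref{eq:abel}, divide by \eqref{eq:iidrate}, and let $\kappa'\uparrow\kappa$.
\end{proof}

\subsection{Theorem~\ref{thm:rates}}\label{app:rates}
\begin{proofsketch}
The slow sampler wastes its budget by repeating correct responses. The fast sampler enters and leaves each high-scoring incorrect response through a correct one that scores higher.
\end{proofsketch}
\begin{proof}
Put $\lambda:=1-\gamma_0$.

(a) Apply Lemma~\ref{lem:restart} with $Qf:=\lambda\one_{Y^\star}f$. The sampler is reversible and has $\kappa\ge\gamma\ge\gamma_0$, so \eqref{eq:ratio} gives the upper bound. An excursion consists of one draw from $\nu$ and its repetitions. Its mean length is $\nu(1/\chi)=1/Z$. Since $s=1$,
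\[
Z\nu(T_u)=\gamma_0c(u)+w(u)\sim\gamma_0u .
\]

Condition on an incorrect response $y_i=y$. Since $P(y,\cdot)=\nu$ and $P$ is reversible, the future and the reversed past are independent sequences of fresh excursions. Their laws do not depend on $y$. Fix $\varepsilon>0$. By the strong law of large numbers, with probability $1-o(1)$, the first $j$ steps of such a sequence use at most $Zj+\varepsilon n$ excursions, simultaneously for all $j\le n$.

Fix $M>0$. Uniformly in $i$ and in $u=U(y)\le M/n$, the conditional probability that all other responses avoid $T_u$ is therefore at least
\[
(1-\nu(T_u))^{(Z+2\varepsilon)n}-o(1)=e^{-\theta nu}-o(1),\qquad\theta:=\gamma_0(1+2\varepsilon/Z).
\]
The events that $y_i$ is incorrect and is the unique response of minimal rank are disjoint over $i$. The measures with distribution functions $w(v/n)/w(1/n)$ converge weakly on $[0,M]$ to $d(v^\rho)$. Hence
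\[
\liminf_{n\to\infty}\frac{1-S_n}{n\,w(1/n)}\ge\int_0^Me^{-\theta v}\,d(v^\rho).
\]
As $M\to\infty$ and $\varepsilon\downarrow0$, the right side tends to $\Gamma(1+\rho)\gamma_0^{-\rho}$. With \eqref{eq:iidrate}, this proves (a).

(b) Define
\[
C_j:=\{2^{-j-2}<U\le2^{-j-1}\}\cap Y^\star,\qquad W_j:=\{2^{-j-1}<U\le2^{-j}\}\setminus Y^\star,
\]
with masses $c_j$ and $w_j$. Since $s=1$, there is $j_0$ such that $w_j\le\lambda^2c_j$ for all $j\ge j_0$. For each such $j$ with $w_j>0$, let $Q$ move from $W_j$ to $\pi(\cdot\mid C_j)$ with probability $1$, and from $C_j$ to $\pi(\cdot\mid W_j)$ with probability $w_j/c_j$. Let $Q$ vanish elsewhere.

Then $Q$ is self-adjoint and sub-Markov, so $\pi Q\le\pi$. In the notation of Appendix~\ref{app:sharp}, cell $j$ contributes
\[
2w_jf_Cf_W\le2\sqrt{w_j/c_j}\,XY\le\lambda(X^2+Y^2)
\]
to $\langle f,Qf\rangle$. Lemma~\ref{lem:restart} gives a reversible sampler with $\gamma\ge\gamma_0$.

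Almost surely, a visit to $W_j$ with $j\ge j_0$ is immediately followed by a visit to $C_j$. By reversibility, it is also immediately preceded by one. If $n\ge2$, at least one of these two neighbors is in the sample, and it has a higher score. So BoN can fail only if the chain avoids $T_{2^{-j_0}}$. Lemma~\ref{lem:wait} gives (b) with $\varepsilon=\gamma_02^{-j_0}$.
\end{proof}

\subsection{Theorem~\ref{thm:as}}\label{app:as}
\begin{proof}
By symmetry, it suffices to prove the first statement. Call $n$ a record time if $U(y_n)=\min_{j\le n}U(y_j)$. Apply Lemma~\ref{lem:one} with $i=n$, $\Lambda(u)=\gamma u$ and $L=\lfloor(n-1)/4\rfloor$. Since $\sum_{n\ge1}e^{-\gamma(n-1)u/2}\le4/(\gamma u)$, the expected number of record times with an incorrect response is at most
\[
\frac{4e}{\gamma}\int_0^1\frac{dw(u)}{u}+\sum_{n\ge1}2ne^{-\gamma\lfloor(n-1)/4\rfloor/4}<\infty .
\]
So there are almost surely finitely many such times. Almost surely, all ranks are positive and, by Lemma~\ref{lem:wait}, their running minimum tends to $0$. Hence the index selected by BoN tends to infinity. That index is always a record time, so the selected response is eventually correct.
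\end{proof}

\end{document}
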